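# How Much Do Eligibility Traces Speed Up Minimax-Q? A Tight Law for Self-Play at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Eligibility traces have been seen to accelerate minimax-Q learning, but the size of the gain has not been known. We study finite zero-sum Markov games with horizon $H=1/(1-\gamma)$, learned in self-play from truncated $\lambda$-returns of trace length $L\approx1/(1-\gamma\lambda)$. We prove that, after a warm-up without traces, $N$ transitions per table entry bring the error of minimax-Q($\lambda$) and minimax-SARSA($\lambda$) down to $\tilde O(H^2/\sqrt{LN})$. This holds in every game and for every $\lambda$, once $N$ exceeds a game-dependent threshold. For synchronous sweeps from the zero table, we prove a matching lower bound for every deterministic schedule of learning rates. In this setting, traces divide the worst-case sample complexity at high accuracy by $L$, up to logarithms, and long traces take it from $H^4$ to the optimal $H^3$. Finally, the threshold cannot be removed: on nearly tied actions, traces used without a warm-up *multiply* the sample complexity by a factor of order at least $L$, again up to logarithms.

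## 1 Introduction

Two agents that learn concurrently in a purely competitive domain can find its minimax values with the minimax-Q rule [Littman, 1994; Szepesvári and Littman, 1999]. The rule is simple but slow. Banerjee, Sen and Peng [2001] proposed two ways to accelerate it: an on-policy SARSA backup, and the eligibility traces of Peng and Williams [1996]. They proved convergence of the first against an opponent that is greedy in the limit. The second learned faster in their soccer experiments, but came with no guarantee. We ask whether either device reduces the experience needed, and by how much.

For a single agent, Li et al. [2024] showed that Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$ samples per entry for accuracy $\epsilon$. Their lower bound covers constant and rescaled linear learning rates. The optimal order is $H^3/\epsilon^2$ [Azar et al., 2013]. It is reached, with no threshold depending on the instance, by variance reduction [Wainwright, 2019] and, in games, by building a model [Zhang et al., 2020].

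Less is known about traces. The bounds of Kearns and Singh [2000] and Chen et al. [2021] for multi-step returns concern the evaluation of a fixed policy. For single-agent control, Tsitsiklis [2002] proved convergence of optimistic policy iteration, and Kozuno et al. [2021] bounded error propagation in Peng's Q($\lambda$). For games, Lee [2023] gave finite-time bounds for minimax-Q, and Shreyas and Vijesh [2024] proved convergence of a multi-step variant. Exact evaluation of self-play is the method of Pollatschek and Avi-Itzhak [1969]. It can cycle [van der Wal, 1978], and has been repaired by lookahead or by residual tests [Winnicki and Srikant, 2023; Badger et al., 2026]. We know of no earlier matching bounds showing that traces save samples in Q-learning, even for one agent.

We measure the deviation of the learned table from the minimax values, as Banerjee et al. recommend, and we charge for every transition of every trace. For synchronous sweeps and $N\gtrsim H^4$, we obtain the following worst-case errors, up to logarithms.

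| Rule | $N$ above the game's threshold | Game chosen after $N$ |
|---|---|---|
| Minimax-Q | $H^2/\sqrt N$ | $H^2/\sqrt N$ |
| Traces of length $L\ge2$ | $H^2/\sqrt{LN}$ (with warm-up) | at least $H^2\sqrt{L/N}$ (no warm-up) |

The value of a noisy stage game has an error of first order in the noise, and minimax-Q accumulates it over $H$ backups. The true payoff of that noisy game's equilibrium has an error of second order. A trace replaces all but about $H/L$ of the backups by such payoffs.

## 2 Multiagent Q-learning with Traces

**Definition 1** *A zero-sum Markov game has finitely many states $s$, each with finite sets of actions $a$ for the learner and $o$ for the opponent. Let $X$ be the set of triples $x=(s,a,o)$. Playing $x$ yields a reward $r\in[-1,1]$ and a next state $s'$, whose joint law depends only on $x$. The opponent receives $-r$. The discount factor is $\gamma<1$, and $H=1/(1-\gamma)$.*

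For a table $Q\in\mathbb R^X$, let $V(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The minimax table satisfies $Q^*(x)=E[r+\gamma V^*(s')]$. We write $\|\cdot\|$ for the largest absolute entry, so $\|Q^*\|\le H$.

In *self-play* the agents see the same plays and apply the same rule to opposite tables, $Q$ and $-Q$. Each chooses any maximin strategy of its own table. The product $\pi_s$ of these strategies is an equilibrium of $Q(s,\cdot,\cdot)$. Writing $\pi_sf$ for the mean of $f(s,\cdot,\cdot)$ under $\pi_s$, we have $\pi_sQ=V(s)$.

**Definition 2** *Fix $\lambda\in[0,1]$ and an integer $\ell\ge1$. Put $w_i=(\gamma\lambda)^i$ for $0\le i<\ell$, and $w_i=0$ for $i\ge\ell$. The trace length is $L=\sum_iw_i$. A rollout from $x$ plays $x_0=x$ and then follows $\pi$, for $\ell$ transitions in all, producing rewards $r_i$, states $s_i$ and triples $x_i$. Its return is*

$$G=Q(x)+\sum_{i\ge0}w_i\,(r_i+\gamma Z_{i+1}-Z_i),\qquad Z_0=Q(x),$$

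*where, for $i\ge1$, $Z_i=V(s_i)$ in minimax-Q($\lambda$) and $Z_i=Q(x_i)$ in minimax-SARSA($\lambda$).*

Taking $\ell=1$ gives minimax-Q and minimax-SARSA. Taking $\ell=\lceil1/(1-\gamma\lambda)\rceil$ gives $\ell/4\le L\le\ell$. With $b_i=\gamma w_{i-1}-w_i\ge0$, we have

$$G=\sum_{i\ge0}w_ir_i+\sum_{i\ge1}b_iZ_i,\qquad \sum_{i\ge1}b_i=1-L/H. \tag{1}$$

Hence $\|Q\|\le H$ implies $|G|\le H$.

**Definition 3** *During a step, $Q$ and $\pi$ are held fixed and each triple starts at most one rollout. The decision to start one may depend on everything observed before it. At the end of the step, each triple that started a rollout is updated by*

$$Q(x)\leftarrow(1-\alpha)Q(x)+\alpha G.$$

*A round ends when every triple has been updated since the end of the previous round. A sweep is a step in which all triples start independent rollouts. It costs $\ell$ transitions per triple.*

Outside sweeps, rollouts of different triples may overlap, as with first-visit traces in an episode. The definition also allows a single trajectory in which each rollout begins with an exploratory joint action.

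## 3 Speeding up minimax-Q learning

### 3.1 The payoff of self-play

We use the following result of Hoffman [1952].

**Lemma 1** *For each nonempty polyhedron $\{z:Az\le b\}$ there is a constant $c$ such that every point $z$ lies within $\ell_1$-distance $c\,\|(Az-b)_+\|$ of it.*

The next lemma is a semismoothness property, of the kind that underlies nonsmooth Newton methods (compare Bolte et al. [2009]). It does not require unique equilibria.

**Lemma 2** *For every matrix $M$ there is a constant $K$ such that every equilibrium $(\mu,\nu)$ of every matrix $M+F$ satisfies*

$$|\mu^TM\nu-\operatorname{val}M|\le K\|F\|^2.$$

**Proof:** Subtract a constant so that $\operatorname{val}M=0$, and put $d=\|F\|$. Since $|\operatorname{val}(M+F)|\le d$, we have $M^T\mu\ge-2d$ and $M\nu\le2d$. Also $(M\nu)_i\ge-2d$ whenever $\mu_i>0$.

By Lemma 1, $M$ has optimal strategies $\mu^*,\nu^*$ within $\ell_1$-distance $cd$ of $\mu,\nu$, where $c$ depends only on $M$. As $\mu^{*T}M\nu^*=0$,

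$$\mu^TM\nu=(\mu-\mu^*)^TM(\nu-\nu^*)+\mu^TM\nu^*+\mu^{*T}M\nu .$$

The first term has absolute value at most $\|M\|c^2d^2$.

Row $i$ contributes to the second term only if $\mu_i>0$ and $(M\nu^*)_i<0$. The former condition gives $(M\nu^*)_i\ge-(2+c\|M\|)d$. The latter forces $\mu_i^*=0$, so these rows have total $\mu$-weight at most $cd$. The second term therefore has absolute value at most $c(2+c\|M\|)d^2$. The third is symmetric. [QED]

Both agents must play the equilibrium; a greedy opponent is not enough. If $d$ is added to one column of matching pennies, both columns are greedy replies to the new maximin strategy, and their true payoffs are $\pm d/2$.

**Definition 4** *Let $D(d)$ be the supremum of $|\pi_sQ^*-V^*(s)|$ over all states $s$, all tables with $\|Q-Q^*\|\le d$, and all equilibria $\pi_s$ of $Q(s,\cdot,\cdot)$. A number $\rho\in(0,1]$ is a radius of the game if $D(d)\le d/(4H)$ for all $d\le\rho$.*

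By Lemma 2, $D(d)=O(d^2)$, so **every game has a radius**. In a turn-based game, $D(d)$ is at most the largest action gap not exceeding $2d$. There, any $\rho\le1$ below half the smallest positive gap is a radius.

### 3.2 Minimax-Q(λ) and minimax-SARSA(λ) learning

Put $e=Q-Q^*$ and $\Phi(x)=H^2-Q^*(x)^2\in[0,H^2]$. We use $\Phi$ to pay for the variance of the returns. This is a form of the total-variance argument of Azar et al. [2013] and Li et al. [2024].

**Lemma 3** *Let $\|Q\|\le H$ and $\|e\|\le d$. Suppose that $D(d)\le d/(4H)$, or that the rule is minimax-Q. Then there is a nonnegative matrix $\Gamma$ with row sums $1-L/H$ such that, at every starting triple,*

$$|EG-Q^*-\Gamma e|\le\frac{Ld}{4H},\qquad \operatorname{Var}G\le2(\Phi-\Gamma\Phi)+2LH+12Hd. \tag{2}$$

**Proof:** We compare $G$ with a return $G^\circ$, obtained by replacing each $Z_i$ in (1) by some $Z_i^\circ\in[-H,H]$ within $\|e\|$ of it. The reward sum in (1) is at most $L$ in absolute value, and the other sum is at most $H-L$. So the Cauchy–Schwarz inequality gives

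$$(G^\circ)^2\le\sum_{i\ge1}b_i(Z_i^\circ)^2+2LH. \tag{3}$$

**Case 1:** $D(d)\le d/(4H)$. Define $\Gamma f(x)=E\sum_ib_if(x_i)$. Take $Z_i^\circ=\pi_{s_i}Q^*$ for minimax-Q($\lambda$), and $Z_i^\circ=Q^*(x_i)$ for minimax-SARSA($\lambda$). For both rules $EG-EG^\circ=\Gamma e$, and the equation for $Q^*$ gives

$$EG^\circ-Q^*=\gamma\sum_{i\ge0}w_i\,E\big[\pi_{s_{i+1}}Q^*-V^*(s_{i+1})\big].$$

This has absolute value at most $Ld/(4H)$, which proves the first claim. It also gives $(EG^\circ)^2\ge Q^{*2}-Hd$. By (3) and Jensen's inequality, $E(G^\circ)^2\le\Gamma(Q^{*2})+2LH$.

**Case 2:** the rule is minimax-Q. At a state $s$, let $(\mu,\nu)$ and $(\mu^*,\nu^*)$ be equilibria of $Q$ and $Q^*$. Then

$$\mu^{*T}e\,\nu\le V(s)-V^*(s)\le\mu^Te\,\nu^*.$$

So some mixture $\tilde\pi_s$ of $\mu^*\otimes\nu$ and $\mu\otimes\nu^*$ satisfies $\tilde\pi_se=V(s)-V^*(s)$. We have $V^*(s)\ge\mu^TQ^*\nu^*\ge V(s)-d\ge V^*(s)-2d$, and symmetrically for the other product. Hence $|\tilde\pi_sQ^*-V^*(s)|\le2d$, and $V^*(s)^2\le\tilde\pi_s(Q^{*2})+4Hd$.

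Take $\Gamma f(x)=\gamma E\,\tilde\pi_{s_1}f$ and $Z_1^\circ=V^*(s_1)$. Then $EG^\circ=Q^*$ and $EG-Q^*=\Gamma e$. By (3), $E(G^\circ)^2\le\Gamma(Q^{*2})+4Hd+2LH$.

In both cases $\Gamma(Q^{*2})-Q^{*2}=\Phi-\Gamma\Phi-LH$, so

$$\operatorname{Var}G^\circ\le\Phi-\Gamma\Phi+LH+4Hd.$$

Finally, $\operatorname{Var}G\le2\operatorname{Var}G^\circ+2\|e\|^2$ and $\|e\|^2\le2Hd$. [QED]

We can now bound the error for any order of updates.

**Theorem 1** *Run either rule in self-play with a constant rate $\alpha\in(0,1]$, from a table with $\|Q_0\|\le H$ and error $\epsilon_0=\|Q_0-Q^*\|$. Let $\Lambda\ge1$, and suppose that*

$$\sigma:=\sqrt{\alpha H^3\Lambda/L}\le1/24 .$$

*Unless the rule is minimax-Q, suppose also that $D(d)\le d/(4H)$ for all $d\in[8\sigma,8\sigma+\epsilon_0]$. Then, with probability at least $1-2|X|Te^{-\Lambda}$, for all $t\le T$,*

$$\|Q_t-Q^*\|\le8\sigma+\epsilon_0\exp\Big(-\frac{\alpha LR_t}{2H}\Big),$$

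*where $R_t$ is the number of rounds completed in $t$ steps.*

**Proof:** Put $\theta=\sigma/H^2$ and $\kappa=L/(2H)$.

Fix $x$, and let $G_j$ be the return used in its $j$th update. Let $\bar G_j$ and $\mathrm{var}_j$ be the mean and variance of $G_j$ given the history at the start of that rollout. After $m$ updates of $x$,

$$e(x)=(1-\alpha)^me_0(x)+\sum_{j\le m}a_j\,(G_j-Q^*(x)),\qquad a_j=\alpha(1-\alpha)^{m-j}. \tag{4}$$

For fixed $m$, the variables $Y_j=\frac{\theta}{2\alpha}a_j(G_j-\bar G_j)$ are martingale differences, taken to be zero for updates that never occur. They satisfy $|Y_j|\le\theta H\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_j(\pm Y_j-E[Y_j^2\mid\text{past}])$ is a supermartingale, as in Freedman [1975]. Apply Markov's inequality, and use $a_j\le\alpha$ and $2\alpha\Lambda/\theta=4\kappa\sigma$. With the stated probability, for all $x$ and all $m\le T$,

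$$\Big|\sum_{j\le m}a_j(G_j-\bar G_j)\Big|\le\frac\theta2\sum_{j\le m}a_j\,\mathrm{var}_j+4\kappa\sigma. \tag{5}$$

Next suppose that a table satisfies $|e|\le\theta\Phi+z$ entrywise, where $7\sigma\le z\le7\sigma+\epsilon_0$. Lemma 3 applies with $d=\sigma+z$. We have $\theta LH=2\kappa\sigma$ and $6\theta H\le\kappa/2$, so

$$\begin{aligned}|EG-Q^*|+\tfrac\theta2\operatorname{Var}G&\le\theta\Gamma\Phi+(1-2\kappa)z+\tfrac\kappa2d+\theta(\Phi-\Gamma\Phi)+2\kappa\sigma+\tfrac\kappa2d\\&=\theta\Phi+(1-\kappa)z+3\kappa\sigma.\end{aligned}\tag{6}$$

The matrix $\Gamma$, which changes with the agents' strategies, has cancelled.

Define $y_0\equiv\epsilon_0$. Whenever $x$ is updated, put

$$y_{t+1}(x)=(1-\alpha)y_t(x)+\alpha(1-\kappa)\|y_t\|,$$

and otherwise leave $y_t(x)$ unchanged. The norm $\|y_t\|$ never increases, and each round multiplies it by at most $1-\alpha\kappa$. We claim that, on the event (5),

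$$|e_t(x)|\le\theta\Phi(x)+7\sigma+y_t(x). \tag{7}$$

This holds at $t=0$. Suppose it holds at all times before $t$, and let $Q_{t_j}$ be the table from which $G_j$ was computed. Apply (6) to that table with $z=7\sigma+\|y_{t_j}\|$. Then (4) and (5) give

$$|e_t(x)|\le(1-\alpha)^m\epsilon_0+\sum_{j\le m}a_j\Big[\theta\Phi(x)+(7-4\kappa)\sigma+(1-\kappa)\|y_{t_j}\|\Big]+4\kappa\sigma .$$

Since $\sum_ja_j\le1$, this proves (7). The theorem follows because $\theta\Phi\le\sigma$. [QED]

Minimax-Q needs no condition on $D$, so it can carry the table into the region where traces are safe.

**Corollary 1** *Consider any game, and let $\rho$ be a radius. Fix $\lambda\in[0,1]$, $\ell=\lceil1/(1-\gamma\lambda)\rceil$, a budget $N$ and $\delta\in(0,1)$. Put $\Lambda=\ln(4|X|N/\delta)$. From the zero table, run*

1. *$R=\lfloor N/2\rfloor$ sweeps of minimax-Q with $\alpha=2H\Lambda/R$, and then*
2. *$R'=\lfloor N/(2\ell)\rfloor$ sweeps of minimax-Q($\lambda$) or minimax-SARSA($\lambda$) with $\alpha=2H\Lambda/(LR')$.*

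*This uses at most $N$ transitions per triple. If $N\ge(150H^2\Lambda/\rho)^2$, then with probability at least $1-\delta$ the final table satisfies*

$$\|Q-Q^*\|\le\frac{50H^2\Lambda}{\sqrt{LN}}. \tag{8}$$

**Proof:** Put $\eta=H^2\Lambda/\sqrt N\le\rho/150$. Since $R\ge N/4$ and $R'\ge N/(16L)$, the two phases have $\sigma\le3\eta$ and $\sigma\le6\eta/\sqrt L$. Both are at most $1/24$, which also implies $\alpha\le1$. At the end of either phase, the exponential factor in Theorem 1 equals $e^{-\Lambda}\le1/N$.

The first phase therefore ends with error at most $24\eta+H/N\le25\eta$. The second has $8\sigma+\epsilon_0\le73\eta\le\rho$, so it ends with error at most $48\eta/\sqrt L+25\eta/N\le50\eta/\sqrt L$. The failure probabilities sum to at most $\delta$. [QED]

For $\lambda\ge\gamma$ we have $L\ge H/4$, and (8) becomes $\tilde O(H^{3/2}/\sqrt N)$. This is the minimax rate even for Markov chains in which nobody has a choice [Pananjady and Wainwright, 2021].

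The agents need not know $\rho$. If they repeat the procedure with $N=2^k$ and $\delta=1/N$, the Borel–Cantelli lemma shows that its outputs converge to $Q^*$ with probability 1, and eventually satisfy (8).

They can also guard against a small radius by clipping the final table to within $25\eta$ of the warm-up table. With high probability that box contains $Q^*$. Then (8) is unaffected, and the error is at most $50\eta$ in every game as soon as $\eta\le1/150$.

## 4 Lower Bound in a Domain with Ties

We now show that the factor $L$ in (8) is exact up to logarithms, and that tuning cannot give it to a one-step rule. The obstacle is the maximization bias of Thrun and Schwartz [1993]. Li et al. [2024] exposed it with a duplicated action, as we do, and Meng et al. [2020] observed experimentally that multi-step returns reduce it.

For $\Delta\in[0,1]$, the game $\mathcal G_\Delta$ has states $0$, $+$ and $-$, and the opponent has a single action.

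- States $\pm$ are absorbing, with one action and reward $\pm1$.
- At state $0$ the learner has actions $a$ and $a'$, with rewards $0$ and $-\Delta$. Either action stays at $0$ with probability $\gamma$, and otherwise moves to $+$ or $-$ with equal probability.

Thus $V^*(0)=0$ and $V^*(\pm)=\pm H$. In $\mathcal G_0$ we have $D\equiv0$, so $\rho=1$ is a radius.

In this section and the next, $H\ge8$ and the learner makes $n$ sweeps from the zero table. Sweep $j$ has deterministic parameters $\alpha_j\in[0,1]$, $\lambda_j$ and $\ell_j$, and trace length $L_j$. Put $N=\sum_j\ell_j$. When $\Delta>0$, ties in the table are broken by a pure action. The two rules coincide in these games. The letter $c$ denotes positive absolute constants.

**Theorem 2** *If $L_j\le L$ for all $j$, then in $\mathcal G_0$*

$$E\|Q_n-Q^*\|\ge c\min\Big\{H,\frac{H^2}{\sqrt{LN}}\Big\}.$$

*If $L\le H/100$, the same holds for every fixed convex combination of $Q_0,\dots,Q_n$.*

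We first describe the table. Put

$$u_j=\alpha_jL_j,\qquad \varphi_{kj}=\prod_{j<i\le k}(1-\alpha_i).$$

After $k$ sweeps, the entries at $\pm$ are $\pm h_k$, where $H-h_k=H\prod_{j\le k}(1-u_j/H)$. Let $q_k,q_k'$ be the entries at $0$, and let $v_k=\max(q_k,q_k')$. By (1) and induction, $\|Q_k\|\le h_k$.

A rollout from $0$, continued if necessary, is last at $0$ at a time $\tau$ with $P(\tau\ge i)=\gamma^i$. It then exits with an independent fair sign $\zeta$. Neither variable depends on the actions, so we draw them all in advance. In sweep $j$, let $\iota$ be the indicator that $a'$ is the greedy choice. The return of $a$ is

$$G_j=\sum_{i=1}^{\tau_j}(b_iv_{j-1}-w_i\Delta\iota)+\zeta_jB_j,\qquad B_j=\sum_{i>\tau_j}(b_ih_{j-1}+w_i), \tag{9}$$

where $w_i,b_i$ are the weights of that sweep. The return $G_j'$ of $a'$ is $-\Delta$ plus the same expression in independent copies $\tau_j',\zeta_j',B_j'$. Therefore

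$$q_k-q_k'=\Delta_k+M_k,\qquad M_k=\sum_{j\le k}\alpha_j\varphi_{kj}\xi_j,$$

where $0\le\Delta_k\le\Delta$ and $\xi_j=G_j-G_j'-\Delta$. Define $W_k\ge0$ by

$$W_k^2=\sum_{j\le k}\alpha_j^2\varphi_{kj}^2(B_j^2+B_j'^2).$$

Its law does not depend on $\Delta$.

**Lemma 4** *We have $EW_k/28\le E(-M_k)_+\le2EW_k$. If $\Delta>0$, then $P(M_k<-\Delta)\ge c\,P(W_k\ge56\Delta)$.*

**Proof:** Condition on all the unordered pairs $\{\tau_j,\tau_j'\}$. This fixes $W_k$. Given also the earlier sweeps, the two rollouts of sweep $j$ are exchangeable, so $\xi_j$ is symmetric. The fair signs make its conditional variance at least $B_j^2+B_j'^2$.

The first sum in (9) differs by at most $B_j$ from its value at $\tau_j=\infty$, which is common to both rollouts. Hence $\xi_j^2\le4(B_j+B_j')^2\le8(B_j^2+B_j'^2)$. Expanding second and fourth powers one increment at a time gives

$$W_k^2\le EM_k^2\le8W_k^2,\qquad EM_k^4\le3(8W_k^2)^2.$$

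By Hölder's inequality, $E|M_k|\ge(EM_k^2)^{3/2}/(EM_k^4)^{1/2}\ge W_k/14$. Since $EM_k=0$, it follows that $W_k/28\le E(-M_k)_+\le2W_k$. When $W_k>0$, the Paley–Zygmund inequality gives $P(-M_k>W_k/56)\ge c$. Now remove the conditioning. [QED]

We next follow the conversion of this noise into bias. Let

$$m_k=Eq_k,\qquad g_k=E(q_k'-q_k)_+,$$

and let $p_k$ be the probability that $a'$ is the greedy choice after $k$ sweeps. With the weights of sweep $j$, put $C_j=\sum_{i\ge1}w_i\gamma^i$ and

$$\beta_j=\sum_{i\ge1}b_i\gamma^i=1-(1-\gamma^2)\sum_{i\ge0}w_i\gamma^i.$$

Then $0\le\beta_j\le1$ and $\beta_j\ge1-2L_j/H$. Since $Ev_k=m_k+g_k$, equation (9) gives

$$m_k=\big(1-\alpha_k(1-\beta_k)\big)m_{k-1}+\alpha_k\beta_kg_{k-1}-\alpha_kC_k\Delta p_{k-1}.$$

Put $\omega_k=\alpha_{k+1}\beta_{k+1}$ for $k<n$, $\omega_n=1$, and $\Pi_k=\prod_{i=k+2}^n(1-\alpha_i(1-\beta_i))$. Solving the recursion,

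$$Ev_n=\sum_{k\le n}\Pi_k\omega_kg_k-\Delta\sum_{k<n}\Pi_k\alpha_{k+1}C_{k+1}p_k. \tag{10}$$

Let $\Xi=\sum_{k\le n}\Pi_k\omega_kEW_k$. By Lemma 4,

$$E\|Q_n-Q^*\|\ge Ev_n\ge\Xi/28\quad\text{in }\mathcal G_0. \tag{11}$$

For a set $I$ of sweeps, write $u(I)=\sum_{j\in I}u_j$, $L_I=\max_{j\in I}L_j$ and $N_I=\sum_{j\in I}L_j$.

**Lemma 5** *Suppose $h_n\ge3H/4$, and let $J=\{j:\sum_{i>j}u_i\le H/16\}$. Then $u(J)\ge H/16$, and every $I\subseteq J$ with $u(I)>0$ satisfies*

$$\Xi\ge c\,u(I)\Big(1+\frac{L_IN_I}{H\,u(I)}\Big)^{-1/2}.$$

**Proof:** The hypothesis gives $\sum_ju_j\ge3H/4$, and hence $u(J)\ge H/16$. For $j\in J$ we have $\Pi_j\ge7/8$ and $H-h_j\le\frac{16}{15}(H-h_n)\le H/2$.

Let $\chi_j$ be the indicator of $\tau_j\le L_j/2$. These indicators are independent, and

$$L_j/(3H)\le E\chi_j\le2L_j/H. \tag{12}$$

If $\chi_j=1$, then $w_{\tau_j}\ge1-\tau_j(1-\gamma\lambda_j)\ge1/2$ and $\sum_{i>\tau_j}w_i\ge L_j/2-1$. For $j\in J$ this gives

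$$B_j=\gamma w_{\tau_j}h_{j-1}+\Big(1-\frac{h_{j-1}}H\Big)\sum_{i>\tau_j}w_i\ge\frac{h_j}2-1\ge\frac H8 .$$

In what follows, sums over $j$ run over $j\in I$ with $j\le k$. We have shown that

$$W_k^2\ge\frac{H^2}{64}\sum_j\alpha_j^2\varphi_{kj}^2\chi_j. \tag{13}$$

Put $U_k=\sum_j\varphi_{kj}^2u_j$ and $T_k=\sum_j\varphi_{kj}^2L_j$. Since $\sum_j\alpha_j\varphi_{kj}\le1$, we have $U_k\le L_I$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$W_k\ge\frac H8\cdot\frac{\sum_j\alpha_j\varphi_{kj}^2\chi_j}{\big(\sum_j\varphi_{kj}^2\chi_j\big)^{1/2}}.$$

For each term of the numerator, condition on $\chi_j=1$ and apply Jensen's inequality to the denominator. With (12), this yields

$$EW_k\ge\frac{U_k}{24\sqrt{1+2T_k/H}}. \tag{14}$$

The identity $\varphi_{kj}^2-\varphi_{k+1,j}^2=\alpha_{k+1}(2-\alpha_{k+1})\varphi_{kj}^2$ telescopes to

$$\tfrac12(1-\varphi_{nj}^2)\le\sum_{k=j}^{n-1}\alpha_{k+1}\varphi_{kj}^2\le1-\varphi_{nj}^2. \tag{15}$$

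For $k<n$ we have $\alpha_{k+1}-2u_{k+1}/H\le\omega_k\le\alpha_{k+1}$. So $3/8\le\sum_{k=j}^n\omega_k\varphi_{kj}^2\le1$ for $j\in J$. Consequently

$$U:=\sum_k\omega_kU_k\ge\tfrac38u(I),\qquad \sum_k\omega_kU_kT_k\le L_IN_I.$$

Sum (14), and apply Jensen's inequality with weights $\omega_kU_k/U$. We obtain

$$\Xi\ge c\,U\big(1+2L_IN_I/(HU)\big)^{-1/2}.$$

The right side increases with $U$, which proves the lemma. [QED]

**Proof of Theorem 2:** If $h_n<3H/4$, the entry at $+$ has error above $H/4$. Otherwise apply (11) and Lemma 5 with $I=J$, noting that $N_J\le N$.

For the last claim, observe that $m_n$ is the first sum in (10) without its term $k=n$. Omitting that term in the proof of Lemma 5 lowers $U$ by at most $L$. If $L\le H/100$, this leaves $U\ge H/100$. Applying the argument to the first $t$ sweeps, for each $t\le n$, gives

$$(H-h_t)+m_t\ge c\min\{H,H^2/\sqrt{LN}\}.$$

The two terms on the left are nonnegative, and they are the sizes of the biases of two fixed entries. The bound therefore survives averaging. [QED]

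Theorem 2 and Corollary 1 agree up to the factor $\Lambda$. Taking $L=1$ shows that, in sweeps, minimax-Q and minimax-SARSA both need order $H^4/\epsilon^2$ transitions per triple, whatever deterministic learning rates and averaging they use.

## 5 Lower Bound in a Domain with Near Ties

Corollary 1 needs a budget above a game-dependent threshold. Below it, a rollout may repeat a slightly inferior action many times, and the effect of traces can be reversed.

**Theorem 3** *In the setting of Section 4, suppose the learner makes some minimax-Q sweeps, possibly none, followed by sweeps with fixed $\lambda,\ell$ of trace length $L\ge2$. Put $\Delta=\min\{1,10^{-6}H\sqrt{L/N}\}$. Then in at least one of $\mathcal G_0$ and $\mathcal G_\Delta$,*

$$E\|Q_n-Q^*\|\ge c\min\{H,H^2/\sqrt N\}.$$

*If there are no minimax-Q sweeps, the right side can be replaced by $c\min\{H,H^2\sqrt{L/N}\}$.*

**Proof:** We may assume $h_n\ge3H/4$. Put $\alpha_+=L/(12000H)$ and $\alpha_-=H/(100N)$. We discard three kinds of sweeps from $J$.

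1. *Warm-up sweeps.* If their $u_j$ sum to at least $H/100$, then (11) and Lemma 5, with $L_I=1$, prove the first claim.
2. *Trace sweeps with $\alpha_j>\alpha_+$.* For this set $N_I\le u(I)/\alpha_+$, so Lemma 5 gives $\Xi\ge c\,u(I)$. If $u(I)\ge H/100$, both claims follow.
3. *Trace sweeps with $\alpha_j<\alpha_-$.* Their $u_j$ sum to at most $\alpha_-N=H/100$.

We may therefore assume that the remaining set $I$ has $u(I)\ge H/16-3H/100$. Each of its sweeps has $u_j\le H/12000$. So the sweeps $j\in I$ with $\sum_{i>j}u_i\ge H/64$ have $u_j$ summing to at least $H/60$. For these, $\varphi_{nj}^2\le e^{-1/32}$, because $L\le H$. Define $U_k$ from $I$ as in Lemma 5. Then (15) gives

$$\sum_{k<n}\alpha_{k+1}U_k\ge H/4000 .$$

Call $k<n$ *noisy* if $U_k\ge L/500$. If $U_k>0$, then $k\in J$ and sweep $k+1$ uses traces. So the indices that are not noisy contribute at most $(H/16)/500$ to the last sum. Since $U_k\le L$,

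$$\sum_{k\text{ noisy}}\alpha_{k+1}L\ge H/8000. \tag{16}$$

For noisy $k$, let $Y=\sum_{j\in I,\,j\le k}\alpha_j\varphi_{kj}^2\chi_j$. By (12), $EY\ge U_k/(3H)\ge8\alpha_+$. Also $\operatorname{Var}Y\le\alpha_+EY$. By Chebyshev's inequality, $Y\ge4\alpha_+$ with probability at least $1/2$. On that event, (13) gives

$$W_k^2\ge\frac{H^2}{64}\,\alpha_-Y\ge\frac{H^2L}{2\cdot10^7N}\ge(56\Delta)^2.$$

Lemma 4 now shows that, in $\mathcal G_\Delta$, $p_k\ge P(M_k<-\Delta)\ge c$.

In a trace sweep, $w_i\ge1/2$ and $\gamma^i\ge1/2$ for $1\le i\le L/2$. Hence $C_{k+1}\ge L/16$ for noisy $k$. Moreover $g_k\le E(-M_k)_+\le2EW_k$ for every $k$. So (10) and (16) give

$$Ev_n\le2\Xi-c\,\Delta H\quad\text{in }\mathcal G_\Delta.$$

Let $\epsilon$ be the larger of the expected errors in the two games. Then $\Xi\le28\epsilon$ by (11), and $Ev_n\ge-\epsilon$ in $\mathcal G_\Delta$. Thus $57\epsilon\ge c\,\Delta H$, which proves both claims. [QED]

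Minimax-Q attains $\tilde O(H^2/\sqrt N)$ in every game once $N\ge(150H^2\Lambda)^2$, by the first phase of Corollary 1. Traces with a warm-up therefore cannot improve that guarantee uniformly over games, beyond logarithmic factors.

## 6 Conclusion and Future work

The acceleration that Banerjee et al. sought from traces can be proved and measured. In self-play, after a warm-up and at high accuracy, traces of length $L$ need $\tilde\Theta(H^4/(L\epsilon^2))$ transitions per triple in the worst case. Long traces thus reach the optimal order with one table and no model. Under synchronous sweeps the SARSA backup alone gives no such gain, and near ties can turn the gain from traces into a loss.

Our results have three limits. We have not proved convergence from an arbitrary table without a warm-up. The upper bound holds the table fixed during a rollout, so it does not cover every-visit traces updated after each move. The lower bounds concern sweeps, and leave open whether concentrating one-step updates on the equilibrium actions can imitate a trace.

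## References

[Azar et al., 2013] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

[Badger et al., 2026] K. Badger, J. Huang and M. Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. *AAAI*. arXiv:2508.06661.

[Banerjee et al., 2001] B. Banerjee, S. Sen and J. Peng. Fast concurrent reinforcement learners. *IJCAI*.

[Bolte et al., 2009] J. Bolte, A. Daniilidis and A. Lewis. Tame functions are semismooth. *Mathematical Programming*, 117.

[Chen et al., 2021] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.

[Freedman, 1975] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3.

[Hoffman, 1952] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

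[Kearns and Singh, 2000] M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. *COLT*.

[Kozuno et al., 2021] T. Kozuno, Y. Tang, M. Rowland, R. Munos, S. Kapturowski, W. Dabney, M. Valko and D. Abel. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*.

[Lee, 2023] D. Lee. Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: switching system approach. arXiv:2306.05700.

[Li et al., 2024] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.

[Littman, 1994] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*.

[Meng et al., 2020] L. Meng, R. Gorbet and D. Kulić. The effect of multi-step methods on overestimation in deep reinforcement learning. *ICPR*.

[Pananjady and Wainwright, 2021] A. Pananjady and M. J. Wainwright. Instance-dependent ℓ∞-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory*, 67.

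[Peng and Williams, 1996] J. Peng and R. J. Williams. Incremental multi-step Q-learning. *Machine Learning*, 22.

[Pollatschek and Avi-Itzhak, 1969] M. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. *Management Science*, 15.

[Shreyas and Vijesh, 2024] S. R. Shreyas and A. Vijesh. A multi-step minimax Q-learning algorithm for two-player zero-sum Markov games. arXiv:2407.04240.

[Szepesvári and Littman, 1999] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11.

[Thrun and Schwartz, 1993] S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.

[Tsitsiklis, 2002] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3.

[van der Wal, 1978] J. van der Wal. Discounted Markov games: generalized policy iteration method. *Journal of Optimization Theory and Applications*, 25.

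[Wainwright, 2019] M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.

[Winnicki and Srikant, 2023] A. Winnicki and R. Srikant. A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv:2303.09716.

[Zhang et al., 2020] K. Zhang, S. Kakade, T. Başar and L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*.
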